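# Sharp Escape Rates for Symmetric Markov Processes from Martingale Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a symmetric Markov process can escape to infinity, given only the volume growth of its state space. The bound holds almost surely and is attained, constant included, for every unbounded volume profile that passes Grigor'yan's test. It has no iterated-logarithm term. It also shows that Grigor'yan's test for non-explosion is valid for general symmetric processes with jumps.

## 1 Introduction

A symmetric Markov process can move outward quickly only if there is much volume to move into. Let $V(r)$ be the volume of a ball of radius $r$ in a complete manifold. Grigor'yan [7] proved that Brownian motion does not explode if
$$\int^\infty \frac{r\,dr}{\ln V(r)}=\infty .$$
The test was extended to local Dirichlet forms by Sturm [18], and to weighted graphs by Folz [5] and by Huang, Keller and Schmidt [12].

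This leaves two questions. Is the test valid for general processes with jumps? And when a process does not explode, exactly how fast can it escape? For the first, the general results [10, 15] stop at $\ln V(r)\approx r\ln r$, far short of $r^2$. For the second, the general bounds [9, 11, 13, 16] lose constant factors, and those that need no geometric assumption carry an extra iterated logarithm.

We answer both questions. The method is adapted from Balsubramani's PAC-Bayes bound for martingale mixtures [1]. There, one prior over the scale parameter of an exponential supermartingale serves both a change of measure and uniformity in time, and variance is measured under the changed measure. Here the change of measure is time reversal, its cost is $\ln V$, and the prior over scales is made from the volume itself.

### 1.1 Preliminaries

Let $(\mathcal E,\mathcal F)$ be a regular Dirichlet form on $L^2(\mathcal X,m)$ with no killing part [6]:
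$$\mathcal E(u,u)=\tfrac12\mu^c_{\langle u\rangle}(\mathcal X)+\tfrac12\iint (u(x)-u(y))^2J(dx,dy).$$
Let $X_t$ be the associated Hunt process, with lifetime $\zeta$. Distance is measured by a continuous function $\rho\ge0$ in $\mathcal F_{\rm loc}$ with compact sublevel sets. We use two conditions:

**(A)** $\ \mu^c_{\langle\rho\rangle}(dx)+\int_y \big(1\wedge|\rho(x)-\rho(y)|^2\big)J(dx,dy)\le m(dx)$.

**(B)** $\ |\rho(x)-\rho(y)|\le1$ for $J$-almost every $(x,y)$.

Condition (A) is the usual requirement that the distance be adapted to the process. Both conditions hold for Brownian motion, with generator $\frac12\Delta$, on a complete manifold, when $\rho$ is the distance from a point.

Define
$$V(r)=m(\rho\le r),\qquad L(r)=\max\{1,\ln V(r)\},\qquad \tau_R=\inf\{t<\zeta:\rho(X_t)>R\}.$$
Call $h$ *admissible* on $[0,R]$ if it is absolutely continuous, $h(0)=0$, $h'>0$ a.e., and $h\le L$. Set
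$$T(R)=\inf\Big\{\int_0^R\frac{2\,dr}{h'(r)}\;:\;h\text{ admissible on }[0,R]\Big\}.$$
This function satisfies
$$\max\Big\{\frac{2R^2}{L(R)},\ \int_0^R\frac{r\,dr}{L(r)}\Big\}\le T(R)\le 2R^2.\tag{1}$$
For the upper bound take $h(r)=r/R$. The first lower bound is Cauchy–Schwarz. For the second, Cauchy–Schwarz gives $r/h(r)\le4r^{-3}\int_0^r s^2\,ds/h'(s)$, and we integrate over $r$.

**Theorem 1 (Escape rate).** *Assume (A), (B) and $\int^\infty r\,dr/L(r)=\infty$. From $m$-almost every starting point, almost surely $\zeta=\infty$ and*
$$\liminf_{R\to\infty}\frac{\tau_R}{T(R)}\ge1 .$$

**Theorem 2 (Optimality).** *Let $L\ge1$ be any nondecreasing unbounded function with $\int^\infty r\,dr/L(r)=\infty$, and define $T$ from it. There is a diffusion on $[0,\infty)$ satisfying (A) and (B), with $V\le e^L$, for which $\liminf_R\tau_R/T(R)=1$ almost surely.*

**Corollary 3 (Volume test with arbitrary jumps).** *Assume (A) alone. If $\int^\infty r\,dr/L(r)=\infty$, then $\zeta=\infty$ almost surely from $m$-almost every point.*

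Combining Theorem 1 with (1) gives the following rates.

| Bound on $V(r)$ for large $r$ | Eventual bound on $\rho(X_t)$ |
|---|---|
| $(\ln r)^\beta$ | $(1+o(1))\sqrt{(\beta/2)\,t\ln\ln t}$ |
| $r^d$ | $(1+o(1))\sqrt{(d/4)\,t\ln t}$ |
| $\exp(cr^\alpha)$, $0<\alpha\le1$ | $(1+o(1))(ct/2)^{1/(2-\alpha)}$ |
| $\exp(cr^2)$ | $\exp((c+o(1))t)$ |

Each constant is optimal by Theorem 2. To evaluate $T$, take $h$ linear in the first three rows, and $h(r)=cr^2$ for large $r$ in the last.

### 1.2 Discussion

The closest earlier results are restated here for comparison only. They are the strongest general results known to us, though we have not checked the most recent preprints on this topic.

**Theorem 4 (Earlier bounds).**

*(i) (Hsu and Qin [11].) On a complete manifold satisfying Grigor'yan's test, there is $c>0$ such that almost surely, for all large $R$,*
$$\tau_R\ge c\int_6^{cR}\frac{r\,dr}{\ln V(r)+\ln\ln r}.$$

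*(ii) (Masamune, Uemura and Wang [15], improving [10].) A symmetric jump-diffusion with an adapted metric does not explode if $\liminf_r \ln V(r)/(r\ln r)<\infty$.*

Part (i) was extended to symmetric diffusions in [16] and to graphs in [13]. Grigor'yan and Hsu [9] had obtained a bound without $\ln\ln r$ on Cartan–Hadamard manifolds. The order $\sqrt{t\ln t}$ under polynomial growth goes back to [2, 8].

Theorem 1 improves (i) even on manifolds: the iterated logarithm disappears, and $c$ becomes $1-o(1)$. Corollary 3 raises the threshold in (ii) to the one for diffusions.

#### 1.2.1 Proof Overview

Like Lyons and Zheng [14], Takeda [19], and Hsu and Qin [11], we combine a martingale running forward in time with one running backward. Peyre [17] treated the two directions separately by change-of-measure estimates, and we also give them different budgets. Only the backward direction must pay $\ln V$, which is the source of the sharp constant.

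Jumps are an obstacle because a martingale with bounded jumps has Poisson tails, of order $e^{-R\ln R}$. These cannot offset a volume of $e^{R^2}$. But a path and its reversal have the same squared increments. We therefore use supermartingales whose penalty is the *realized* quadratic variation, in the spirit of self-normalized inequalities [3].

**Lemma 5.** *Let $P$ be a sub-Markov kernel and $F$ a measurable real function. Let $0<\eta\le1/32$ and $\kappa=\frac12+16\eta$. There are positive functions $w_\pm$ with $\int P(y,dz)\,w_\pm(y,z)\le1$, and a function $\beta$ with values in $[-1,16]$, such that with $x=F(z)-F(y)$,*
$$2x-\kappa x^2\le\frac1\eta\ln w_+(y,z)+\ln w_-(z,y)+\beta(z)-\beta(y).$$

*Proof.* We first construct $\theta:\mathbb R\to(-1,16]$ with $|\theta(x)|\le4|x|$ and
$$\ln(1+\theta(x))-\theta(-x)\ge2x-x^2/2\qquad\text{for all }x.\tag{2}$$
For $|x|\ge4$ take $\theta(x)=0$. For $0\le x<4$, let $s\ge0$ solve $e^s-1+s=2x+x^2/2$, and put $\theta(\pm x)=e^{\pm s}-1$. The bounds on $\theta$ are clear, and (2) is an equality at $-x$.

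At $x$, the left side of (2) is $2x+x^2/2-v^2$, where $v=2\sinh(s/2)$. So it suffices that $v\le x$. Comparing power series,
$$2v+v^2/2=4\sinh(s/2)+\cosh s-1\le s+\sinh s+\cosh s-1=2x+x^2/2 ,$$
which proves (2).

Now let $\beta(y)=\int P(y,dz)\,\theta(F(y)-F(z))$ and
$$w_+(y,z)=\big(1-\eta\,\theta(F(y)-F(z))\big)e^{\eta\beta(y)},\qquad w_-(y,z)=\big(1+\theta(F(y)-F(z))\big)e^{-\beta(y)}.$$
The integrals are at most 1 because $(1+u)e^{-u}\le1$. The claimed inequality follows from (2) and from $\eta^{-1}\ln(1-\eta\theta)\ge-\theta-\eta\theta^2$, valid for $|\eta\theta|\le\frac12$. ∎

Products of $w_+$, or of $w_-$, along a chain with kernel $P$ are therefore nonnegative supermartingales. They are set to zero once the chain dies.

#### 1.2.2 Choosing the Prior over Scales

At radius $R$ we take $F$ to be a function of $\rho$ with slope of order $L(R)/R$. All radii must be handled together, and a separate union bound over them would cost $\ln\ln R$. As in [1], we merge this cost with that of the change of measure. Each scale is weighted by the mass of its annulus under $e^{-cL(\rho)}m$. This is a finite measure:
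$$\int e^{-cL(\rho)}\,dm<\infty\qquad\text{for every }c>1,\tag{3}$$
because $m\{L(\rho)\le j\}\le e^j$ for all $j$.

This prior handles the backward supermartingales. For the forward ones, we show that very few scales are reached quickly enough to need a bound at all. We use only the method of [1], not its theorem.

## 2 Proof of Theorem 1

Assume (A) and (B). Fix a compact set $K$, and let $\mathbb P$ be the finite measure $\int_K\mathbb P_x\,m(dx)$. It suffices to prove the theorem $\mathbb P$-almost surely. Write $P_t$ for the semigroup. We need these standard facts.

**Theorem 6.**

*(a) (Optional stopping.) A nonnegative supermartingale started at 1 ever reaches $e^a$ with probability at most $e^{-a}$.*

*(b) ([6, Chapters 3–5].) If $\zeta<\infty$, then $\rho(X_t)\to\infty$ as $t\uparrow\zeta$. Let $f$ be $\lambda$-Lipschitz, and constant on $[0,r]$ and on $[R,\infty)$. Then $u=f(\rho)-f(R)$ lies in $\mathcal F$. Its energy measure has a density*
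$$\Gamma(u)\le\lambda^2\,\mathbf 1\{r-1\le\rho\le R+1\},$$
*and $\mathcal E(u,u)=\frac12\int\Gamma(u)\,dm$. The process $u(X_t)-u(X_0)$ is the sum of a martingale with predictable variation $\int_0^t\Gamma(u)(X_s)\,ds$ and a continuous additive functional of zero energy.*

*(c) (Maximal ergodic theorem [4, VIII.7].) The function $U=\sup_{t>0}\frac1t\int_0^tP_s\mathbf 1_K\,ds$ lies in $L^p(m)$ for every $p>1$.*

A zero-energy functional has vanishing quadratic variation under $\mathbb P$. So for $u,v$ as in (b), sums of products of their increments along a time grid converge in measure as the mesh tends to zero. The limit is the covariation $[u,v]_t$ of the martingale parts. Write $[u]=[u,u]$. By truncation, this notation also applies to $\rho$ itself for $t<\zeta$.

The key estimate concerns one crossing of an annulus. Put
$$C(r,R)=\frac{m(r-1\le\rho\le R+1)}{(R-r)^2}.$$

**Lemma 7.** *Suppose $r<R$ and $K\subset\{\rho\le r\}$. Then*
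$$\mathbb P(\tau_R<t)\le t\,C(r,R).\tag{4}$$
*Suppose further that $K\subset\{\rho\le s\}$ for some $s<r$. Let $f$ be Lipschitz, equal to $0$ on $[0,s]$ and to $H$ on $[r,\infty)$. Then for $a,b>0$, and $\eta,\kappa$ as in Lemma 5,*
$$\mathbb P\Big(\tau_R<t,\ \ 2H-\kappa[f(\rho)]_{\tau_R}>\frac a\eta+b+21\Big)\le e^{-a}\,\mathbb P(\tau_s<t)+e^{-b}\,t\,C(r,R).\tag{5}$$

*Proof.* Let $\delta=t/N$, $P=P_\delta$ and $Y_i=X_{i\delta}$. By symmetry, finite paths of $Y$ started from $m$ have the same measure as their reversals.

*The inward flux.* Let $u(y)$ be the probability that $Y$, started at $y$, visits $\{\rho\le r\}$ before it visits $\{\rho>R\}$ or dies. Time zero counts as a visit. Put $\phi=\int_{\rho>R}Pu\,dm$.

Let $g$ equal 1 on $\{\rho\le r\}$, equal 0 on $\{\rho\ge R\}$, and be linear in $\rho$ in between. We have $\int Pu\,dm\le\int u\,dm$, and $(I-P)u=0$ on $\{r<\rho\le R\}$. Hence
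$$\phi\le\langle\mathbf 1_{\rho\le R},(I-P)u\rangle=\langle u,(I-P)u\rangle=\langle g,(I-P)u\rangle .$$
Cauchy–Schwarz for the positive operator $I-P$, followed by the spectral theorem, gives
$$\phi\le\langle g,(I-P)g\rangle\le\delta\,\mathcal E(g,g)\le\delta\,C(r,R).\tag{6}$$

*The pathwise inequality.* Let $n$ be the first index with $\rho(Y_n)>R$, and suppose $n<N$. Let $q$ be the last index before $n$ with $\rho(Y_q)\le r$. Let $p$ be the first index with $\rho(Y_p)>s$. Then $1\le p\le q+1$.

Apply Lemma 5 with $F=f(\rho)$, and put
$$x_i=F(Y_{i+1})-F(Y_i),\qquad Z_+=\prod_{p\le i<q}w_+(Y_i,Y_{i+1}),\qquad Z_-=\prod_{p\le i<q}w_-(Y_{i+1},Y_i).$$
For $i<n$, the increment $x_i$ vanishes unless $p-1\le i\le q$. At $i=p-1$ and $i=q$ we use $2x-\kappa x^2\le2$. On the remaining steps the terms $\beta$ telescope to at most 17. Thus
$$2H-\kappa\sum_{i<n}x_i^2\le\frac1\eta\ln Z_++\ln Z_-+21.\tag{7}$$

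*The forward term.* $Z_+$ is a value of a supermartingale started from 1 at the stopping time $p$. Therefore
$$\mathbb P(n<N,\ Z_+\ge e^a)\le e^{-a}\,\mathbb P(p<N)\le e^{-a}\,\mathbb P(\tau_s<t).$$

*The backward term.* Fix the value of $q$. Bound the initial measure by $m$, and reverse the path separately for each value of $n$. The reversed path starts in $\{\rho>R\}$ and enters $\{\rho\le r\}$, at time $n-q$, without first returning to $\{\rho>R\}$. Summed over $n$, these initial segments have measure $\phi$.

From that entrance time on, $Z_-$ is a value of a supermartingale started from 1. There are at most $N$ values of $q$, so
$$\mathbb P(n<N,\ Z_-\ge e^b)\le N\phi\,e^{-b}\le e^{-b}\,t\,C(r,R).$$
Dropping the condition on $Z_-$ gives $\mathbb P(n<N)\le t\,C(r,R)$, an estimate that does not involve $s$.

*The limit.* On $\{\tau_R<t\}$, right-continuity of paths gives $n\delta\to\tau_R$ as $N\to\infty$. Pass to a subsequence along which the sums of squared increments converge almost surely at rational times. Monotonicity and right-continuity of $[F]$ give $\limsup\sum_{i<n}x_i^2\le[F]_{\tau_R}$. Fatou's lemma now yields (4), and with (7) it yields (5). ∎

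### 2.1 A Uniform Bound over Scales

Fix $\varepsilon\in(0,1)$ and set
$$\gamma=1+\varepsilon,\quad r_k=\gamma^k,\quad \Delta_k=r_k-r_{k-1},\quad L_k=L(r_{k+1}),\quad S_k=\{r_{k-4}<\rho\le r_{k+1}\}.$$
Below, $k$ is large, and constants implied by $\lesssim$ do not depend on $k$.

Each point lies in at most five of the sets $S_k$, and $L(\rho)\le L_k$ on $S_k$. So (3) gives
$$\sum_km(S_k)\,e^{-cL_k}<\infty\qquad(c>1).\tag{8}$$
Also, $r_k^2\,C(r_{k-1},r_k)$ and $r_k^2\,C(r_{k-3},r_{k-2})$ are both $\lesssim m(S_k)$.

A first, crude use of Lemma 7 shows that few scales are reached in diffusive time.

**Lemma 8.** *For all $D,\alpha>0$, we have $\sum_ke^{-\alpha L_k}\,\mathbb P(\tau_{r_k}<Dr_k^2)<\infty$.*

*Proof.* Apply Lemma 7 with $(s,r,R)=(r_{k-2},r_{k-1},r_k)$ and $t=Dr_k^2$. Let $f$ be linear on $[s,r]$ with $H=90L_k$. Take $\eta=1/32$, so that $\kappa=1$, and take $a=b=2L_k$. Then $a/\eta+b+21<H$. By (5), and by (4) applied to $\tau_s$,
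$$\mathbb P\big(\tau_{r_k}<t,\ [f(\rho)]_t\le H\big)\lesssim e^{-2L_k}m(S_k).$$
By Markov's inequality, Theorem 6(b) and symmetry,
$$\mathbb P\big([f(\rho)]_t>H\big)\le\frac{H}{\Delta_{k-1}^2}\int_0^t\!\!\int_{S_k}P_v\mathbf 1_K\,dm\,dv\lesssim L_k\int_{S_k}U\,dm .$$
The first bound is summable by (8). For the second,
$$\sum_kL_ke^{-\alpha L_k}\int_{S_k}U\,dm\lesssim\int U\,e^{-\alpha L(\rho)/2}\,dm .$$
This is finite by Hölder's inequality. Indeed, (3) puts $e^{-\alpha L(\rho)/2}$ in $L^{p'}$ for all large finite $p'$, and $U$ lies in the conjugate space by Theorem 6(c). ∎

We can now use Lemma 7 sharply. For $j\ge1$ let
$$\rho_j=(\rho\wedge r_j-r_{j-1})_+,\qquad \ell_j(t)=[\rho_j,\rho]_t .$$
This is the quadratic variation spent in the $j$th annulus. Increments of the $\rho_j$ all have the sign of the increment of $\rho$, and their sum is no larger than it in absolute value. Hence each $\ell_j$ is nondecreasing. Applying Cauchy–Schwarz to each increment, we also get, for finite sums,
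$$\sum_j\ell_j(t)\le[\rho]_t,\qquad\Big[\sum_j\lambda_j\rho_j\Big]_t\le\sum_j\lambda_j^2\,\ell_j(t).\tag{9}$$

**Proposition 9.** *Fix $D>0$ and an integer $M\ge1$. Almost surely, every sufficiently large $k$ with $\tau_{r_k}<Dr_k^2$ satisfies*
$$\sum_{j=k-M}^{k-1}\frac{2\Delta_j^2}{\ell_j(\tau_{r_k})}\le\gamma L_k .\tag{10}$$

*Proof.* If $m$ is finite, then $\sum_km(S_k)<\infty$. By (4) and Borel–Cantelli, only finitely many $k$ have $\tau_{r_k}<Dr_k^2$, and there is nothing to prove. So assume $L_k\to\infty$.

Suppose (10) fails, and let $A_j\in(0,\infty]$ be its summands. Round $\min(A_j,\gamma L_k)$ down to a multiple $H_j$ of $\varepsilon L_k/(2M)$. Then
$$H:=\sum_jH_j\ge(1+\varepsilon/2)L_k .$$
Define $f$ by $f(\rho)=\sum_jH_j\rho_j/\Delta_j$. Since $H_j\le A_j$, (9) gives $[f(\rho)]_{\tau_{r_k}}\le2H$. Therefore
$$2H-\kappa[f(\rho)]_{\tau_{r_k}}\ge(1-32\eta)(1+\varepsilon/2)L_k>(1+2\eta)L_k+21,$$
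for a small fixed $\eta=\eta(\varepsilon)$ and all large $k$.

The function $f$ belongs to a deterministic family whose size is bounded independently of $k$. Apply (5) to each member, with
$$(s,r,R)=(r_{k-M-1},r_{k-1},r_k),\qquad t=Dr_k^2,\qquad a=\eta^2L_k,\qquad b=(1+\eta)L_k .$$
The event that $\tau_{r_k}<Dr_k^2$ and (10) fails then has measure
$$\lesssim e^{-\eta^2L_k}\,\mathbb P\big(\tau_{r_{k-M-1}}<D\gamma^{2M+2}r_{k-M-1}^2\big)+e^{-(1+\eta)L_k}m(S_k).$$
The first term is summable by Lemma 8, since $L_k\ge L_{k-M-1}$. The second is summable by (8). Borel–Cantelli completes the proof. ∎

### 2.2 Proof of Theorem 1

We build an admissible function out of the observed path. Take $D=2/\varepsilon^2$, choose $M$ with $\gamma^M\ge2/\varepsilon^3$, and work on the event of Proposition 9.

Let $R\in[r_N,r_{N+1})$ with $N>M+1$, and suppose $\tau_R<\infty$. Let $k_0$ be the largest $k\in(M+1,N]$ at which (10) fails, or $M+1$ if there is none. By Proposition 9, either $k_0$ is below a random constant independent of $R$, or $Dr_{k_0}^2\le\tau_R$. So there is a finite random variable $W$, independent of $R$, with
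$$2r_{k_0}^2/\varepsilon\le\varepsilon\tau_R+W.\tag{11}$$

Inequality (10) covers only $M$ annuli at a time. To control the others, we pad $\ell_j$ by
$$\psi_j=\varepsilon\Delta_j\sum_{i=j}^N\frac{\Delta_i}{L(r_i)}\qquad(1\le j\le N).$$
The total padding is small, by (1):
$$\sum_j\psi_j\le\varepsilon\sum_{i=1}^N\frac{r_i\Delta_i}{L(r_i)}\le\varepsilon\gamma\int_0^R\frac{r\,dr}{L(r)}\le\varepsilon\gamma\,T(R).\tag{12}$$
For $k\le N$, keeping only the term $i=k$ in $\psi_j$ gives
$$\sum_{1\le j<k-M}\frac{2\Delta_j^2}{\psi_j}\le\frac{2r_{k-M-1}L(r_k)}{\varepsilon\Delta_k}=\frac{2L(r_k)}{\varepsilon^2\gamma^M}\le\varepsilon L_k.\tag{13}$$

Let $h$ rise linearly from $0$ to $\varepsilon$ on $[0,r_{k_0}]$. For $k_0<j\le N$, let it rise linearly on $[r_{j-1},r_j]$ by
$$\frac{2\Delta_j^2}{\ell_j(\tau_R)+\psi_j}.$$
By (10), (13) and the monotonicity of $\ell_j$,
$$h(r_{k-1})\le\varepsilon+\gamma L_k+\varepsilon L_k\le(1+3\varepsilon)\,L(r_{k+1})\qquad(k_0<k\le N).$$
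Also $h\le\varepsilon<1$ on $[0,r_{k_0}]$.

It follows that $\tilde h(s)=h(s/\gamma^3)/(1+3\varepsilon)$ is admissible on $[0,R]$. Indeed, if $s\in[r_{k+1},r_{k+2}]$, then $s/\gamma^3\le r_{k-1}$ and $L(s)\ge L(r_{k+1})$. Using (9), (11) and (12),
$$\frac{T(R)}{(1+3\varepsilon)\gamma^6}\le\int_0^{r_N}\frac{2\,dr}{h'(r)}=\frac{2r_{k_0}^2}{\varepsilon}+\sum_{k_0<j\le N}\big(\ell_j(\tau_R)+\psi_j\big)\le[\rho]_{\tau_R}+\varepsilon\tau_R+W+\varepsilon\gamma T(R).$$
Since $T(R)$ is finite, we may rearrange. With $c_\varepsilon=(1+3\varepsilon)^{-1}\gamma^{-6}-\varepsilon\gamma$,
$$c_\varepsilon\,T(R)\le[\rho]_{\tau_R}+\varepsilon\tau_R+W.\tag{14}$$
Here $c_\varepsilon\to1$ as $\varepsilon\to0$.

It remains to compare $[\rho]$ with time. By Theorem 6(b), its compensator at time $t$ is at most $t$. So $[\rho]$ is almost surely bounded on $[0,t\wedge\zeta)$ for every $t$.

If $\zeta<\infty$, then $\tau_R<\zeta$ for all $R$, and the right side of (14) stays bounded. But $T(R)\to\infty$ by (1). Hence $\zeta=\infty$ almost surely, and so $\tau_R\to\infty$.

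The jumps of $[\rho]$ are at most 1. Thus $[\rho]$ minus its compensator is a martingale with predictable variation at most $t$, and it is $o(t)$ almost surely. Therefore $\limsup_t[\rho]_t/t\le1$, and (14) gives
$$\liminf_{R\to\infty}\frac{\tau_R}{T(R)}\ge\frac{c_\varepsilon}{1+\varepsilon}.$$
This is also true, trivially, if some $\tau_R$ is infinite. Let $\varepsilon\to0$ along a sequence. ∎

## 3 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* We first find one function $h$, admissible on every interval, and radii $R_n\to\infty$ such that
$$\int_0^{R_n}\frac{2\,dr}{h'(r)}\le(1+o(1))\,T(R_n).\tag{15}$$
Start with $R_1=0$ and $h(0)=0$. Let $n\ge2$, and suppose $h$ is defined up to $R_{n-1}$, with $h(R_{n-1})<L(R_{n-1})$.

Choose $S>R_{n-1}$ with $L(S)\ge nL(R_{n-1})$. Extend $h$ linearly to $S$ with positive slope, keeping $h(S)<L(R_{n-1})$. Choose $R_n>S$ so large that $\int_0^S2/h'\le T(R_n)/n$. Take $g$ admissible on $[0,R_n]$ with $\int_0^{R_n}2/g'\le(1+1/n)T(R_n)$, and set
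$$h=h(S)+(1-1/n)\,(g-g(S))\qquad\text{on }[S,R_n].$$
On this interval $h<L(S)/n+(1-1/n)L\le L$. So the induction continues, and (15) holds.

Now put $V(r)=\min(r,1)\,e^{h(r)}$, so that $V\le e^L$. Both $V'$ and $1/V'$ are locally integrable. Consider the diffusion on $[0,\infty)$, reflected at 0, with
$$m(dr)=V'(r)\,dr,\qquad\mathcal E(u,u)=\tfrac12\int u'^2\,dm,\qquad\rho(r)=r .$$
It satisfies (A) and (B). Since $T$ can only increase when $L$ decreases, Theorem 1 gives $\liminf_R\tau_R/T(R)\ge1$.

The scale-and-speed formula for mean passage times gives, for $x<R$,
$$\mathbb E_x\tau_R=2\int_x^R\frac{V(r)}{V'(r)}\,dr\le\int_0^R\frac{2\,dr}{h'(r)} .$$
By (15) and Fatou's lemma, $\liminf_R\tau_R/T(R)$ has expectation at most 1. It therefore equals 1 almost surely. ∎

*Proof of Corollary 3.* Let $J_1$ be the restriction of $J$ to $\{|\rho(x)-\rho(y)|>1\}$. By (A), we can write $J_1(dx,dy)=m(dx)\,j(x,dy)$ with $j(x,\mathcal X)\le1$. The operator
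$$Bu(x)=\int(u(y)-u(x))\,j(x,dy)$$
is bounded on $L^1$ and $L^2$, and $\int Bu\,dm=0$ by symmetry.

Removing $J_1$ from $\mathcal E$ leaves a regular Dirichlet form on the same domain, satisfying (A) and (B). By Theorem 1, its semigroup $P'_t$ preserves integrals. For $u\in L^1\cap L^2$, Duhamel's formula reads
$$P_tu=P'_tu+\int_0^tP'_{t-s}BP_su\,ds .$$
Integrating gives $\int P_tu\,dm=\int u\,dm$. By symmetry, $P_t1=1$ almost everywhere for each $t$, which is the claim. ∎
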